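# On boosting local polynomial regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

$L_2$ boosting of the Nadaraya-Watson smoother converges on every design if the kernel is strictly positive definite. We ask what replaces this condition when the weak learner is a local polynomial of higher degree. Two explicit conditions on the kernel emerge, and neither involves the degree. The first holds if and only if no boosting step can increase the residual sum of squares. The second, slightly weaker, holds if and only if no hat matrix has a characteristic root with negative real part, its necessity being proved for two or more covariates. The gaussian kernel fails both, and can make boosting diverge for every positive degree, however small the step length. The Cauchy kernel satisfies both in every dimension, and the exponential kernel does so exactly up to dimension five.

*Key words:* Diagonal Stability; Hardy Inequality; Hat Matrix; Local Linear Smoother; Twicing; Weighted Positivity.

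## 1 Introduction

### 1.1 Objectives and motivation

Di Marzio and Taylor (2008) remark that a local polynomial fit of any degree $p$ can serve as the weak learner of $L_2$ boosting. They choose $p=0$, the Nadaraya-Watson (N-W) smoother, because it is the weakest. They then prove that a positive definite kernel, such as the gaussian, places the characteristic roots of its hat matrix in $(0,1]$. Cornillon et al. (2014) add a converse. Both arguments use a diagonal similarity between the N-W hat matrix and a symmetric one, which is not available for $p\ge1$.

So which kernels allow a local polynomial fit to be boosted? Boosting is usually presented as a descent method, so we also ask when its steps really lower the loss. The second question is not settled by the roots, even for $p=0$.

Section 2 answers both questions through two conditions on the kernel. Section 3 decides these conditions for several familiar kernels and describes links to earlier work. Section 4 gives some extensions and says what remains open. Proofs are collected in the Appendix.

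### 1.2 $L_2$ boosting

Let $y_i=m(x_i)+\varepsilon_i$, $i=1,\dots,n$, where $x_i\in\mathbb R^d$ and the errors are uncorrelated, with mean zero and variance $\sigma^2$. Take a linear learner with hat matrix $\mathbf L$ and a step length $\nu\in(0,1]$. After $b$ steps the boosted fit is $\mathbf M_b\mathbf y$, where
$$\mathbf M_b=\mathbf I-(\mathbf I-\nu\mathbf L)^{b+1}$$
(Bühlmann and Yu, 2003). Averaged over the design, its squared bias and variance are
$$\text{ave-bias}^2(b)=n^{-1}\|(\mathbf I-\mathbf M_b)\mathbf m\|^2,\qquad \text{ave-var}(b)=\sigma^2n^{-1}\operatorname{trace}(\mathbf M_b^T\mathbf M_b),$$
where $\mathbf m=(m(x_1),\dots,m(x_n))^T$ and the norm is Euclidean.

If $\mathbf L$ has a root $\lambda$ with $\operatorname{Re}\lambda<0$, then $|1-\nu\lambda|>1$ for every $\nu$. In that case $\text{ave-var}(b)\ge\sigma^2n^{-1}(|1-\nu\lambda|^{b+1}-1)^2$, which diverges geometrically.

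## 2 Boosting a local polynomial fit

### 2.1 The local polynomial smoother and $L_2$BoostLP

A *kernel* will be a continuous, even, strictly positive definite function $K:\mathbb R^d\to(0,1]$, with $K(0)=1$ and $K(x)\to0$ as $|x|\to\infty$. Let $\mathcal P_p$ be the space of polynomials of total degree at most $p$. A *design* is a set of distinct points $x_1,\dots,x_n$ on which no nonzero member of $\mathcal P_p$ vanishes identically. Our statements range over all designs, so we may take the bandwidth to be one.

The local fit at $x$ is the polynomial $P_x\in\mathcal P_p$ that minimizes
$$\sum_{j=1}^nK(x-x_j)\,|y_j-P(x_j)|^2. \tag{1}$$
The smoother is $\widehat m_{\rm LP}(x;\mathbf y):=P_x(x)$, so that $(\mathbf{Ly})_i=P_{x_i}(x_i)$.

**Algorithm: $L_2$BoostLP**

1. (*Initialization*) Put $\widehat m_0:=\nu\,\widehat m_{\rm LP}(\cdot\,;\mathbf y)$.
2. (*Iteration*) For $b=1,\dots,B$, put $\widehat m_b:=\widehat m_{b-1}+\nu\,\widehat m_{\rm LP}(\cdot\,;\mathbf e)$, where $e_i:=y_i-\widehat m_{b-1}(x_i)$.

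The algorithm of Di Marzio and Taylor is the case $p=0$, $\nu=1$.

### 2.2 Properties of $L_2$BoostLP

Define
$$D(x,z):=\{K(x)+K(z)\}K(x-z)-K(x)K(z),$$
$$S(x,z):=\{K(x)+K(z)\}\{K(x-z)-K(x)K(z)\}.$$
We say that $K$ satisfies the *descent condition* (D) if $D$ is positive semidefinite on every finite set. It satisfies (D) *strictly* if $D$ is strictly positive definite. It satisfies the *stability condition* (S) if $S$ is positive semidefinite on every finite set. The Appendix shows that (S) is (D) restricted to a hyperplane, so (D) implies (S).

**Theorem 1** *Fix $d\ge1$ and $p\ge0$. The inequality $\|\mathbf y-\mathbf{Ly}\|\le\|\mathbf y\|$ holds for every design and every $\mathbf y$ if and only if $K$ satisfies (D). If (D) holds strictly, then $\|\mathbf I-\mathbf L\|<1$ for every design.*

**Proof:** See the Appendix.

Thus a kernel that makes boosting a descent method for one degree does so for all degrees. The norm does not depend on the learner, so the degree and the bandwidth may even change between steps. The following finite sample bounds need no assumption on $m$ or on the design.

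**Corollary 1** *Let (D) hold strictly, let $\nu=1$, and put $\gamma:=\|\mathbf I-\mathbf L\|<1$. For $b\ge1$,*
$$\text{ave-bias}^2(b)\le\gamma^2\,\text{ave-bias}^2(b-1),$$
$$\text{ave-var}(b)\le\min\{(b+1)^2\,\text{ave-var}(0),\ 2\sigma^2n^{-1}\operatorname{trace}\mathbf M_b\},$$
*and $\text{ave-var}(b)\to\sigma^2$ as $b\to\infty$.*

**Proof:** See the Appendix.

For $p=0$, boosting converges whether or not (D) holds. In higher degrees, convergence itself requires almost all of (D). Call the pair $(K,p)$ *unstable* if there are a smooth density $f$ and a constant $c>0$ with the following property: for $X_1,X_2,\dots$ drawn independently from $f$, almost surely, the hat matrix of $X_1,\dots,X_n$ has a root with real part below $-c$ for all large $n$.

**Theorem 2**

1. *If $K$ satisfies (S), then for every degree and every design all roots of $\mathbf L$ have non-negative real part.*
2. *If $d\ge2$ and (S) fails, then $(K,p)$ is unstable for some $p$.*
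3. *Let $K(x)=k(|x|)$ be a kernel in every dimension. If (S) fails in some dimension, then $(K,1)$ is unstable in some dimension.*

**Proof:** See the Appendix.

## 3 The choice of kernel

### 3.1 Which kernels can be boosted

**Theorem 3**

1. *The kernel $(1+|x|^\alpha)^{-1}$, $0<\alpha\le2$, satisfies (D) strictly in every dimension.*
2. *The kernel $e^{-|x|}$ satisfies (D) strictly if $d\le5$, and fails (S) if $d\ge6$.*
3. *The multiplicative kernel $\prod_{k=1}^de^{-|x^{(k)}|}$ satisfies (D) if and only if $d\le2$, and (S) if and only if $d\le3$.*
4. *If $K$ satisfies (S), then $\inf_xK(x+z)/K(x)>0$ for each $z$. Hence (S) fails if $K$ decays faster than exponentially along some ray.*

**Proof:** See the Appendix.

With the exponential kernel, therefore, $L_2$BoostLP converges for all degrees and all designs *if and only if there are at most five covariates*. Part 3 shows that (D) and (S) are different conditions. Part 4 excludes the gaussian kernel, for which we can say more.

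**Theorem 4** *If $K(x)=e^{-|x|^2/2}$, then $(K,p)$ is unstable for every $d\ge1$ and every $p\ge1$.*

**Proof:** See the Appendix.

So for the gaussian kernel, the degree chosen by Di Marzio and Taylor is the only one for which boosting converges on every design.

### 3.2 Links to previous work

#### 3.2.1 Boosting of linear smoothers

Bühlmann and Yu (2003) treat symmetric learners, and Park et al. (2009) obtain rates for a fixed number of N-W steps. For a general learner, Cornillon et al. (2014, Proposition 1) take contractivity of $\mathbf I-\mathbf L$ as a hypothesis. Dombry and Esstafa (2020) show that stability as $\nu\to0$ is governed by the real parts of the roots. Theorems 1 and 2 turn these two hypotheses on a matrix into conditions on the kernel.

The closest work on positive degree is Chatla (2022), who boosts the symmetric, integrated local linear smoother of Huang and Chen (2008) in place of the ordinary one. Their integrated residual sum of squares reappears in our proof of Theorem 2. We know of no earlier criterion for the ordinary local polynomial smoother that is valid on all designs.

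#### 3.2.2 Weighted positivity and diagonal stability

When $K$ is the fundamental solution of a differential operator, (D) and (S) are versions of the *weighted positivity* used by Maz'ya (1999) to study boundary regularity. Eilertsen (1999) proved that $(1-d^2/dx^2)^k$ has that property exactly for $k\le3$. The same exponent lies behind Theorem 3, since $e^{-|x|}$ is a multiple of the fundamental solution of $(1-\Delta)^3$ in $\mathbb R^5$. We prove the five-dimensional inequality directly, with the constant that (D) requires.

The separation step in Lemma 2 adapts an idea from the theory of diagonally stable matrices (Barker et al., 1978; Kraaijevanger, 1991). The nodes in Lemma 3 are a perturbation of the natural lattices of Chung and Yao (1977).

## 4 Discussion

### 4.1 Further generalizations

The inequality in Theorem 1 and part 1 of Theorem 2 use only that the local model is a linear space. They therefore cover varying coefficient models, and in particular geographically weighted regression with exponential weights.

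Condition (D) is also invariant under Fourier transformation. For integrable $K$, the function $D$ is the integral kernel of $M_KC_K+C_KM_K-K\otimes K$ on $L^2$, where $M_K$ is multiplication and $C_K$ is convolution by $K$. The Fourier transform turns this into $(2\pi)^{-d}$ times the same expression in $\widehat K$. By Theorem 3, the kernel $(1+|x|^2)^{-(d+1)/2}$ thus satisfies (D) exactly when $d\le5$.

### 4.2 Conclusions

Positive definiteness suffices for boosting only in degree zero. Descent is governed by (D), and the position of the roots by (S).

Three points remain open. We have not decided convergence with $\nu=1$ for kernels that satisfy (S) but not (D). For $d=1$ we have proved instability for the gaussian kernel, but not for every kernel that fails (S). Kernels of compact support lie outside our setting.

Finally, our unstable designs are strongly unbalanced and the constant $c$ may be very small. The negative results rule out a general guarantee, but they do not show that an early stopped fit is poor on typical data.

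## Appendix

**Preliminaries.** For a finitely supported complex function $a$, write $u=K*a:=\sum_za(z)K(\cdot-z)$ and
$$q(u):=\operatorname{Re}\sum_x\overline{a(x)}\,K(x)\,u(x).$$
The quadratic form of $D$ at $a$ is $2q(u)-|u(0)|^2$. That of $S$ is $2q(u)$ when $u(0)=0$, and it does not depend on $a(0)$, because $S(0,\cdot)=0$. Hence
$$\text{(D)}\iff q(u)\ge\tfrac12|u(0)|^2\ \text{ for all }u,\qquad \text{(S)}\iff q(u)\ge0\ \text{ whenever }u(0)=0. \tag{2}$$
In the Hilbert space with reproducing kernel $K$, we have $q(u)=\operatorname{Re}\langle Ku,u\rangle$ whenever the product $Ku$ belongs to that space. Both conditions pass to the restriction of $K$ to a subspace of $\mathbb R^d$.

Put $C_t(x,z):=K(x-z)-K(x-t)K(z-t)$, so that $0\le C_t(x,x)\le1$. If $g\ge0$ and $\{g(x)+g(z)\}C_t(x,z)$ is positive semidefinite, its $2\times2$ minors give
$$g(x)\,C_t(x,z)^2\le4g(z). \tag{3}$$
Under (S) we may take $g=K$ and $t=0$. Since $C_0(x,x+z)\to K(z)>0$ as $|x|\to\infty$, and $K$ is positive and continuous,
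$$\text{(S)}\implies\inf_xK(x+z)/K(x)>0\quad\text{for each }z. \tag{4}$$

A *weighted design* attaches a mass $w_j>0$ to the $j$th term of (1), and may have repeated points. Its hat matrix depends continuously on the points and the masses, and is unchanged if all masses are multiplied by a constant.

**Proof of Theorem 1:** Write $K_{ij}=K(x_i-x_j)$ and $\widehat{\mathbf y}=\mathbf{Ly}$. The matrix $(K_{ij})$ is invertible, so there are $Q_1,\dots,Q_n\in\mathcal P_p$ with $P_{x_i}=\sum_kK_{ik}Q_k$. In particular $\widehat y_j=\sum_iK_{ij}Q_i(x_j)$. The normal equations at $x_i$, tested against $Q_i$, read
$$\sum_jK_{ij}\{y_j-P_{x_i}(x_j)\}Q_i(x_j)=0.$$
Summing over $i$ gives $\mathbf y^T\widehat{\mathbf y}=\sum_j\sum_{i,k}K_{ij}K_{ik}Q_i(x_j)Q_k(x_j)$. Symmetrizing in $i$ and $k$, we obtain
$$\|\mathbf y\|^2-\|\mathbf y-\widehat{\mathbf y}\|^2=2\mathbf y^T\widehat{\mathbf y}-\|\widehat{\mathbf y}\|^2=\sum_j\sum_{i,k}D(x_i-x_j,x_k-x_j)\,Q_i(x_j)Q_k(x_j). \tag{5}$$
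This proves sufficiency. If (D) holds strictly and (5) is zero, then every $Q_i$ vanishes on the design, and so does every $P_{x_i}$. The normal equations tested against constants then give $\sum_jK_{ij}y_j=0$ for all $i$, so $\mathbf y=0$.

Conversely, suppose that $\sum_{i,k}a_ia_kD(x_i,x_k)<0$ for real $a_i$ and distinct $x_i$. We may assume $x_1=0$. Take first $p=0$, with masses $w_1=1$ and $w_j=\epsilon$ for $j>1$. Identity (5) remains true when each term indexed by $j$ is multiplied by $w_j$. The weighted N-W matrix is invertible, so we can choose $\mathbf y$ with $Q_i=a_i$ for all $i$. For small $\epsilon$ this gives
$$\sum_jw_j(y_j-\widehat y_j)^2>\sum_jw_jy_j^2. \tag{6}$$

For general $p$, take a unisolvent set for $\mathcal P_p$. Let $\ell$ be the Lagrange polynomial of one node, and let $Z$ be the set of the other nodes. After translating the nodes, $\ell(x_j)\neq0$ for all $j$. Give $x_j$ mass $w_j/\ell(x_j)^2$ and response $\ell(x_j)y_j$. Give each point of $Z$ mass $W$ and response zero.

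As $W\to\infty$, comparison with $P=0$ shows that the local fit at $x_j$ stays bounded and that its limit points vanish on $Z$. They minimize the criterion among multiples of $\ell$, so the fit converges to $\widehat y_j\ell$. By (6), for large $W$ the weighted residual sum of squares exceeds the weighted sum of squared responses. This strict inequality survives if we make the masses rational, replace them by replicated points, and separate the replicates slightly. $\square$

**Proof of Corollary 1:** Each step multiplies the bias vector by $\mathbf I-\mathbf L$. The first variance bound follows from $\mathbf M_b=\sum_{k=0}^b(\mathbf I-\mathbf L)^k\mathbf L$ on taking Frobenius norms. For the second, $\|\mathbf I-\mathbf M_b\|\le1$ says that $\mathbf M_b+\mathbf M_b^T-\mathbf M_b^T\mathbf M_b$ is positive semidefinite, and we take its trace. Finally, $\mathbf M_b\to\mathbf I$. $\square$

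**Proof of Theorem 2, part 1:** Suppose that $\mathbf{Ly}=\lambda\mathbf y$ with $0\neq\mathbf y\in\mathbb C^n$ and $\operatorname{Re}\lambda<0$. Let $X$ be the design and put $e_j(x):=y_j-P_x(x_j)$. Define
$$\rho(x):=\sum_jK(x-x_j)|e_j(x)|^2=\sum_jK(x-x_j)\,\overline{y_j}\,e_j(x),$$
where the equality comes from the normal equations. Since $\lambda\ne1$, the vector $\mathbf y$ is not the restriction of a member of $\mathcal P_p$. So $\sum_j|e_j(x)|^2$ is bounded away from zero, and by (4) there is $c>0$ with
$$cK(x-x_1)\le\rho(x)\le\|\mathbf y\|^2\quad\text{for all }x. \tag{7}$$

Let $\kappa$ be a real function on a finite set $\Lambda\supset X$, such that $\chi:=K*\kappa$ equals one on $X$. Put $\theta:=1-\lambda+\lambda\chi$. Define polynomials $Q_z$, $z\in\Lambda$, by
$$\sum_{z\in\Lambda}K(x-z)Q_z=\theta(x)P_x,\qquad x\in\Lambda.$$
For $x\in\Lambda$ let $a_j(x):=Q_x(x_j)-\lambda y_j\kappa(x)$, and put $u_j:=K*a_j$. On $\Lambda$ we have $u_j=(1-\lambda)y_j-\theta e_j$, and therefore $u_j(x_j)=0$. Condition (2), translated to $x_j$, gives
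$$0\le\operatorname{Re}\sum_x\overline{a_j(x)}K(x-x_j)u_j(x)=-\operatorname{Re}\sum_x\overline{a_j(x)}K(x-x_j)\theta(x)e_j(x).$$
The constant $(1-\lambda)y_j$ has dropped out because its coefficient is $\overline{u_j(x_j)}=0$. Now sum over $j$. The terms in $Q_x$ vanish by the normal equations at $x$, which leaves
$$0\le\operatorname{Re}\Big\{\bar\lambda\sum_x\kappa(x)\theta(x)\rho(x)\Big\}=\sum_x\kappa(x)\rho(x)\big[\operatorname{Re}\lambda-|\lambda|^2\{1-\chi(x)\}\big]. \tag{8}$$

It remains to choose $\kappa$. For $\epsilon>0$, the function
$$\psi(x):=\sum_{k\in\mathbb Z^n}e^{-\epsilon(|k_1|+\dots+|k_n|)}K(x-k_1x_1-\dots-k_nx_n)$$
is continuous and vanishes at infinity, so it attains its maximum at some $z$. Shifting $k_j$ by one shows that $\psi(z+x_j)\ge e^{-\epsilon}\psi(z)$. Keeping finitely many terms of $\psi(z+\cdot)/\psi(z)$, we obtain a finitely supported $\kappa_0\ge0$ with $K*\kappa_0\le1$ everywhere and $K*\kappa_0\ge1-2\epsilon$ on $X$.

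Choose $\kappa_1$, supported on $X$, so that $\kappa:=\kappa_0+\kappa_1$ gives $\chi=1$ on $X$. Then $\kappa_1=O(\epsilon)$, and $\chi\le1+O(\epsilon)$ everywhere. So (8) yields
$$0\le\{\operatorname{Re}\lambda+O(\epsilon)\}\sum_x\kappa_0(x)\rho(x)+O(\epsilon).$$
By (7) the sum is at least $c(1-2\epsilon)$, which is a contradiction for small $\epsilon$. $\square$

The instability results rest on three lemmas. Given points $x_1,\dots,x_s$ and $t_1,\dots,t_r$, and real numbers $c_{ik}$, define the $s\times s$ matrix $\mathbf G$ by
$$G_{ij}:=\sum_{k=1}^rc_{ik}c_{jk}\,\frac{C_{t_k}(x_i,x_j)}{K(x_i-t_k)}. \tag{9}$$

**Lemma 1** *Let $Z$ be a finite set. Suppose that the members of $\mathcal P_p$ vanishing on $Z$ have a basis $\ell_1,\dots,\ell_r$ with $\ell_k(t_j)\ne0$ exactly when $j=k$. If $\mathbf G$, formed with $c_{ik}=\ell_k(x_i)$, has a root with negative real part, then $(K,p)$ is unstable.*

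**Proof:** Let $N=\dim\mathcal P_p$. Choose $t_{r+1},\dots,t_N\in Z$ whose evaluation functionals span those of all points of $Z$. Then $t_1,\dots,t_N$ is unisolvent. For $k>r$, let $\ell_k$ be a small nonzero multiple of the Lagrange polynomial of $t_k$. By continuity, we may extend the sum (9) to $k\le N$ and keep a root with negative real part.

Give $t_k$ mass $\ell_k(t_k)^{-2}$ and each $x_i$ mass $\epsilon$, and let $\widetilde{\mathbf L}$ be the hat matrix. It fixes polynomials, so it acts on responses modulo $\mathcal P_p$. Represent each class by the response that vanishes at all the $t_k$. In the basis $(\ell_k)$, the matrix of the normal equations at $x$ is $\operatorname{diag}\{K(x-t_k)\}+O(\epsilon)$. For such a response, therefore,
$$P_x(x)=\epsilon\sum_{j,k}\ell_k(x)\ell_k(x_j)\frac{K(x-x_j)}{K(x-t_k)}\,y_j+O(\epsilon^2).$$
The polynomial that interpolates these fitted values at $t_1,\dots,t_N$ is
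$$\epsilon\sum_{j,k}\ell_k(x)\ell_k(x_j)K(t_k-x_j)\,y_j+O(\epsilon^2).$$
Subtracting, the induced map is $\epsilon\mathbf G+O(\epsilon^2)$. So for a small fixed $\epsilon$, $\widetilde{\mathbf L}$ has a root $\lambda$ with negative real part.

To pass to samples, normalize the masses to sum to one. Take a circle $\Gamma$ around $\lambda$ that lies in the open left half-plane and meets no root of $\widetilde{\mathbf L}$. Consider $n$ points divided into groups, one for each point of the weighted design. Suppose that each group lies within $\delta$ of its point, and has relative size within $\delta$ of its mass.

Let $\mathbf F$ average over groups and let $\mathbf E$ copy one value to each member of a group, so that $\mathbf{FE}=\mathbf I$. Then $\mathbf L^0:=\mathbf E\widetilde{\mathbf L}\mathbf F$ has the root $\lambda$, and
$$(\zeta-\mathbf L^0)^{-1}=\mathbf E(\zeta-\widetilde{\mathbf L})^{-1}\mathbf F+\zeta^{-1}(\mathbf I-\mathbf{EF})$$
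is bounded on $\Gamma$ in the maximum row sum norm, uniformly in $n$. With $\phi$ a vector of basis polynomials,
$$nL_{ij}=K_{ij}\,\phi(x_i)^T\Big\{n^{-1}\sum_lK_{il}\,\phi(x_l)\phi(x_l)^T\Big\}^{-1}\phi(x_j),$$
where the $x_i$ now denote the $n$ points. Hence $n\max_{i,j}|L_{ij}-L^0_{ij}|\to0$ as $\delta\to0$, uniformly in $n$. For small $\delta$, no matrix on the segment from $\mathbf L^0$ to $\mathbf L$ has a root on $\Gamma$, so $\mathbf L$ has a root inside $\Gamma$. Now let $f$ be the corresponding mixture of smooth densities on balls of radius $\delta$, and apply the strong law of large numbers to the group sizes. $\square$

**Lemma 2** *If (S) fails, some matrix of the form (9) has the root $-1$.*

**Proof:** Assume that none has. Fix a finite set $X=\{x_1,\dots,x_s\}$ containing $0$. As $r$, the $t_k$ and the $c_{ik}$ vary, the vectors $\mathbf{G1}$ form a convex cone. This cone misses the open negative orthant. Indeed, if $(\mathbf{G1})_i=-g_i<0$ for all $i$, then replacing $c_{ik}$ by $c_{ik}/\sqrt{g_i}$ gives a matrix that maps the vector $(\sqrt{g_i})$ to its negative.

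By separation there is a nonzero $w\ge0$ on $X$ with $\mathbf w^T\mathbf{G1}\ge0$ for all such $\mathbf G$. Taking $r=1$ shows that, for every $t\in\mathbb R^d$,
$$\Big\{\frac{w(x)}{K(x-t)}+\frac{w(z)}{K(z-t)}\Big\}\,C_t(x,z)\quad\text{is positive semidefinite} \tag{10}$$
on $X$. For given $x$ and $z$, we have $C_t(x,z)>0$ when $|t|$ is large. So (3) gives $w(x)\le c(x,z)w(z)$, with a constant that does not depend on $X$. In particular $w>0$ on $X$, and we may take $w(0)=1$.

Let $\mathcal F$ be the set of all functions $\varphi:\mathbb R^d\to\mathbb R$ with $\varphi(0)=0$, such that $w=e^\varphi$ satisfies (10) on every finite set and for every $t$. By the bounds just obtained and Tychonoff's theorem, $\mathcal F$ is nonempty and compact for pointwise convergence.

It is also convex. To see this, consider the positive functions $g$ for which $\{g(x)+g(z)\}C_t(x,z)$ is positive semidefinite. They form a convex cone, which is closed under $g\mapsto1/g$ (divide by $g(x)g(z)$). So the cone is closed under arithmetic and harmonic means. Iterating these two means shows that it is closed under geometric means. Hence the closed set $\mathcal F$ contains its midpoints.

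The maps $\varphi\mapsto\varphi(\cdot+z)-\varphi(z)$, $z\in\mathbb R^d$, send $\mathcal F$ into itself. By the Markov-Kakutani theorem, commuting continuous affine self-maps of a nonempty compact convex set have a common fixed point. So $\mathcal F$ contains an additive function $\varphi$. As $K$ is even, $\mathcal F$ also contains $\varphi(-\,\cdot)=-\varphi$, and by convexity it contains $0$. But (10) with $w=1$ and $t=0$, multiplied by $K(x)K(z)$, is (S). $\square$

**Lemma 3** *Let $d\ge2$ and $p=r+s-1$. Suppose that $t_1,\dots,t_r,x_1,\dots,x_s$ have distinct projections on the first two coordinates. For any real $c_{ik}$ there are $\delta>0$, and $Z,\ell_1,\dots,\ell_r$ as in Lemma 1, with $\ell_k(x_i)=\delta c_{ik}$.*

**Proof:** Let first $d=2$. Choose lines $E_1,\dots,E_r,F_0,\dots,F_s$, no two parallel and no three concurrent, such that $t_k$ lies only on $E_k$ and $x_i$ lies only on $F_i$. Use the same letters for affine functions that define them. Put $E_k^*:=\prod_{j\ne k}E_j$ and $F_i^*:=\prod_{0\le j\le s,\,j\ne i}F_j$, and define
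$$g_k:=F_0^*+\delta\sum_{i=1}^s\frac{c_{ik}}{E_k^*(x_i)F_i^*(x_i)}\,F_i^*,\qquad \ell_k:=E_k^*\,g_k\in\mathcal P_p.$$
Then $\ell_k(x_i)=\delta c_{ik}$, and $\ell_k(t_j)=0$ for $j\ne k$. For small $\delta$, the polynomial $g_k$ has $s$ simple zeros on the line $E_k$, distinct from $t_k$ and from the points $E_k\cap E_j$, because this is true of $F_0^*$. In particular $\ell_k(t_k)\neq0$. Let $Z$ consist of these $rs$ zeros, all points $E_j\cap E_k$, and all points $F_i\cap F_j$. Each $\ell_k$ vanishes on $Z$.

Suppose that $P\in\mathcal P_p$ vanishes on $Z$ and at every $t_k$. It has $p+1$ zeros on each $E_k$, so $P=E_1\cdots E_r\,P_1$ with $\deg P_1\le s-1$. Now $P_1$ has $s$ zeros on each of the $s+1$ lines $F_i$, so $P_1=0$. Hence the $\ell_k$ span the members of $\mathcal P_p$ that vanish on $Z$.

Note also that a polynomial of degree below $p$ that vanishes on $Z$ has $p$ zeros on each $E_k$. It therefore vanishes at each $t_k$, and is zero.

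For $d>2$, apply the construction to the projections, and replace $Z$ by $Z\times\{0,\dots,p\}^{d-2}$. Expand a member of $\mathcal P_p$ that vanishes on this set in monomials of the last $d-2$ coordinates. Every coefficient vanishes on the planar set $Z$. The coefficients of nonconstant monomials have degree below $p$, so they are zero, and we are back in the planar case. $\square$

**Proof of Theorem 2, parts 2 and 3:** Take the matrix given by Lemma 2. For part 2, move the points slightly so that their projections are distinct. A root with negative real part persists, and Lemmas 3 and 1 apply.

For part 3, work in $\mathbb R^{d+r}$, with points written $(x,z)$. Replace $x_i$ by $(x_i,\delta c_{i1},\dots,\delta c_{ir})$, and $t_k$ by $(t_k,\delta\mathbf e_k)$, where $\mathbf e_k$ is the $k$th unit vector. Let $Z$ consist of $d+1$ affinely independent points of $\mathbb R^d\times\{0\}$, and put $\ell_k:=z^{(k)}/\delta$. As $\delta\to0$ the new matrix (9) tends to the old one, so Lemma 1 applies with $p=1$. $\square$

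**Proof of Theorem 3:** Part 4 is (4).

*Part 1.* By Schoenberg (1938), $|x|^\alpha+|z|^\alpha-|x-z|^\alpha$ is positive semidefinite for $0<\alpha\le2$. Also $K$ is a scale mixture of gaussians, so it is strictly positive definite. We have
$$\frac{D(x,z)}{K(x)K(z)}=K(x-z)+K(x-z)\{|x|^\alpha+|z|^\alpha-|x-z|^\alpha\},$$
and the Schur product theorem gives the claim.

*The failures of (S) in parts 2 and 3.* Take $d=6$ and $z=(1,0,\dots,0)$ in part 2, and $d=4$ and $z=(1,1,1,1)$ in part 3. In both cases $K(x+\tau z)/K(\tau z)\to e^{-z\cdot x}$ as $\tau\to\infty$, so
$$S(x+\tau z,x'+\tau z)/K(\tau z)\to2e^{-z\cdot x/2}e^{-z\cdot x'/2}\cosh\{z\cdot(x-x')/2\}\,K(x-x').$$
Thus (S) would make the integrable function $\cosh(z\cdot x/2)K(x)$ positive definite. Its Fourier transform at $\omega z$ is a positive multiple of $\operatorname{Re}(\tfrac34+\omega^2+i\omega)^{-k}$, with $k=7/2$ and $k=4$ respectively. At $\omega=\sqrt3/2$ this has the sign of $\cos(k\pi/6)$, which is negative. Higher dimensions follow by restriction.

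*Condition (D) in part 2.* It suffices to take $d=5$ and real functions. Put $r=|x|$ and $\Omega=\int K$, and write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mathbb R^5)$. We have $(1-\Delta)^3K=\Omega\delta_0$, so the reproducing kernel space is the Sobolev space $H^3(\mathbb R^5)$. This is an algebra, embedded in the bounded continuous functions. Hence $q(u)=\langle Ku,u\rangle$ extends continuously to it. We shall prove
$$\Omega\{q(u)-\tfrac12u(0)^2\}\ge\tfrac18\int K\,\{u-u(0)\}^2\,r^{-2}\,dx. \tag{11}$$
The right side is positive for nonzero $u\in H^3$, so (11) gives (D) strictly.

Both sides of (11) are continuous on $H^3$. We may therefore assume that $u$ is smooth, compactly supported, and equal to a constant $c$ near $0$. Such functions are dense, since flattening a smooth function on a ball of radius $\epsilon$ changes it by $O(\epsilon^{1/2})$ in $H^3$.

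Put $v_1:=e^{-r/2}$ and $v:=(u-c)v_1$. Then $\|v_1\|^2=\Omega$, and $v$ is a Schwartz function that vanishes near $0$. Define
$$A:=\tfrac34-\Delta,\qquad J:=\partial_r+2/r,\qquad V:=(2-\Delta_{\mathbb S})/r^2,$$
where $\Delta_{\mathbb S}\le0$ is the spherical Laplacian. The operator $J$ is antisymmetric, $J^2=\Delta+V$, and $e^{-r/2}(1-\Delta)e^{r/2}=A-J$. From $\Omega q(u)=\int Ku\,(1-\Delta)^3u$ we get
$$\Omega\{q(u)-\tfrac12c^2\}=Q+c\,(v,v_1)+\tfrac12\Omega c^2\ge Q-\frac{(v,v_1)^2}{2\Omega},\qquad Q:=(v,(A-J)^3v). \tag{12}$$

The symmetric part of $(A-J)^3$ is $A^3+AJ^2+J^2A+JAJ$. Both $T=A$ and $T=V$ satisfy $J^2T+TJ^2-2JTJ=[J,[J,T]]=6V/r^2$. The symmetric part therefore equals
$$A^3+3A\Delta+\tfrac32(AV+VA)-3V/r^2=A(\Delta+\tfrac34)^2+\tfrac94V+\{3V^2-3JVJ-12V/r^2\}.$$

The term in braces is non-negative. Indeed, let $\tilde v:=(2-\Delta_{\mathbb S})^{1/2}v$ and $H:=\|\tilde v/r^2\|^2$. Then $(v,Vv/r^2)=H$ and $(v,V^2v)\ge2H$. Hardy's inequality states that $\int_0^\infty w'^2r^{-2}dr\ge\frac94\int_0^\infty w^2r^{-4}dr$ for $w$ vanishing near $0$. Applied to $w=r^2\tilde v$ on each ray, it gives $(Jv,VJv)\ge\frac94H$. The term in braces thus contributes at least $(6+\frac{27}4-12)H\ge0$. With $g:=(\Delta+\frac34)v$, we conclude that
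$$Q\ge\|\nabla g\|^2+\tfrac34\|g\|^2+\tfrac92\|v/r\|^2. \tag{13}$$

Next, $(\Delta+\frac34)v_1=(1-2/r)v_1$ and $12v_1=\operatorname{div}(xv_1)+(7+r/2)v_1$. Hence
$$(v,v_1)=(g,v_1)+2(v/r,v_1)=-\tfrac1{12}(\nabla g,xv_1)+\tfrac1{12}\big(g,(7+r/2)v_1\big)+2(v/r,v_1).$$
Under the density $v_1^2/\Omega$, the variable $r$ has mean $5$ and second moment $30$. So (13) and the Cauchy-Schwarz inequality give
$$(v,v_1)^2\le\Omega Q\Big\{\frac{30}{144}+\frac43\cdot\frac{91.5}{144}+\frac89\Big\}=\frac{35}{18}\,\Omega Q.$$
The right side of (12) is therefore at least $Q/36$, which by (13) is at least $\frac18\|v/r\|^2$. This is (11).

*The rest of part 3.* For $d=1$ the inner product of the reproducing kernel space is $\frac12\int(u_1'\bar u_2'+u_1\bar u_2)$. For compactly supported $u_k$, and $v_k:=e^{-|x|/2}u_k$,
$$\langle Ku_1,u_2\rangle=\tfrac12\int(v_1'\bar v_2'+\tfrac34v_1\bar v_2)+\tfrac14\int\operatorname{sgn}(x)(v_1'\bar v_2-v_1\bar v_2').$$
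Take the first term as a new inner product on $H^1(\mathbb R)$. The whole form is then represented by $1+i\beta$, where $\beta$ is self-adjoint. Also $\|\beta\|\le1/\sqrt3$, because $|v'|^2+\frac34|v|^2\ge\sqrt3\,|v||v'|$.

Let $e$ represent evaluation at $0$. For real $t$, the equation $(1+it\beta)v=e$ reads
$$-v''+\tfrac34v+t\operatorname{sgn}(x)v'+t\,v(0)\delta_0=2\delta_0.$$
Its solution is $v=2(3+t^2)^{-1/2}e^{-k|x|}$, with $2k=\sqrt{3+t^2}-t$. The value $v(0)$ identifies the spectral measure of $\beta$ at $e$. It is $2/\sqrt3$ times the law of $\cos U/\sqrt3$, with $U$ uniform on $(0,\pi)$.

In dimension $d$ we take tensor products, in which compactly supported functions are dense for both inner products. The form $q$ is represented by $\operatorname{Re}\prod_k(1+i\beta_k)$, with commuting copies $\beta_k$ of $\beta$. For $d\le3$ this is $1-\sum_{k<l}\beta_k\beta_l\ge0$, so (S) holds. By the spectral theorem, the best constant in $|u(0)|^2\le c_d\,q(u)$ is
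$$c_d=(2/\sqrt3)^d\ \mathrm E\Big(1-\tfrac13\sum_{k<l}\cos U_k\cos U_l\Big)^{-1},$$
with independent $U_k$. By (2), condition (D) means $c_d\le2$. Clearly $c_1<2$ and $c_2\le\frac43\cdot\frac32=2$. For $d=3$ the expectation is an integral evaluated by Watson (1939), and equals $9\,\Gamma(1/3)^6/(2^{14/3}\pi^4)=1.3446\ldots$ Hence $c_3=2.07\ldots>2$. $\square$

**Proof of Theorem 4:** Let first $d=p=1$. In Lemma 1 take $Z=\emptyset$, $t_\pm=\pm\tau$ and $\ell_\pm(x)=\tau\pm x$, and let the points $x_i$ be $-1/\tau$, $0$ and $1/\tau$. For $x$ and $z$ among these points, as $\tau\to\infty$,
$$e^{(z^2-\tau^2)/2}\,G(x,z)=e^{xz}\{\tau g_1(x)+zg_2(x)\}+O(\tau^2e^{-\tau^2}),$$
where
$$g_1(x)=2(\tau\cosh\tau x-x\sinh\tau x),\qquad g_2(x)=2(x\cosh\tau x-\tau\sinh\tau x).$$
The matrix $\mathbf G$ preserves the two-dimensional space of even vectors. Up to a positive factor, its determinant on that space is
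$$4\tau^2\big\{\tau g_1(1/\tau)(\cosh\tau^{-2}-1)+\tau^{-1}g_2(1/\tau)\sinh\tau^{-2}\big\}+o(1).$$
This tends to $4(\cosh1-2\sinh1)<0$. So for a large fixed $\tau$, $\mathbf G$ has a negative root.

For general $d$ and $p$, place the same five points on the first axis. Let $R$ be a univariate polynomial of degree $p-1$ with $R(0)=1$ and simple real zeros. Let $Z$ consist of $R^{-1}(0)\times\{0,\dots,p\}^{d-1}$ and the unit vectors $\mathbf e_2,\dots,\mathbf e_d$. A member of $\mathcal P_p$ that vanishes on $Z$ is $R(x^{(1)})$ times an affine function that vanishes at these unit vectors. Such polynomials have the basis
$$\ell_\pm(x)=R(x^{(1)})\Big(\tau\pm x^{(1)}-\tau\sum_{k\ge2}x^{(k)}\Big).$$
As the zeros of $R$ move to infinity, the matrix (9) tends to the one just studied. Lemma 1 completes the proof. $\square$
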